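\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Id}{Id}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
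\newtheorem*{remark}{Remark}

\title{Extracting Training Data from One Generated Sample\\
Under the Manifold Hypothesis in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models can learn a distribution on a $d$-dimensional manifold in $\R^D$ at a rate that does not depend on $D$. Such results are often read as evidence that the models do not memorize. We show that in high dimension accuracy itself forces a typical generated sample to disclose a training point, and we determine how precisely.

Consider any model that attains Wasserstein error $r$ from $n$ samples on $\beta$-smooth manifolds of dimension $d\ge2$, and put $D_*=n^{2+2\beta/d}r^{2+2d/\beta}$. On a randomly bent manifold, an observer who knows the data distribution and sees \emph{one} generated sample can reconstruct a training point to within $n^{-1/d}\min\{1,\sqrt{D_*/D}\}$, up to logarithmic factors. The reconstruction rule does not depend on the model. The bound is sharp: there is an equally accurate model from which nothing better can be obtained, even if it is published in full. The proof uses Gaussian processes to turn a generated sample into a super-resolution problem, which we solve without a minimum separation condition.
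\end{abstract}

\section{Introduction}

A generative model should produce samples that resemble its training data without handing that data back. Diffusion models~\cite{ho,song} are very good at the first task, but training images have been extracted from them~\cite{carlini}. Such failures are usually attributed to overfitting, and so are expected to disappear once the model generalizes.

The manifold hypothesis is a setting in which generalization can be proved. Let $\mu$ have an $\alpha$-smooth density on a $\beta$-smooth manifold $M\subset\R^D$ of dimension $d$. Azangulov, Rousseau and Deligiannidis~\cite{ARD} showed that, for $\beta$ large enough, a diffusion model trained on $n$ samples attains the optimal $W_1$ rate
\[
r_n=n^{-\frac{\alpha+1}{2\alpha+d}}
\]
up to logarithmic factors, even when $D$ is a large power of $n$. For $d\ge3$ this rate is far below the spacing $n^{-1/d}$ of the data. A typical generated sample is then as far from the training set as a fresh draw from $\mu$.

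The estimator of~\cite{ARD} removes $D$ by working in the spans of neighbouring training points. Each generated point is therefore a linear combination of training points, and on a generic manifold in high dimension this combination can be undone exactly (Proposition~\ref{prop:exact}). One could try to repair this by averaging over more points and adding noise. However, the main probabilistic observation of~\cite{ARD} is that high-dimensional noise is nearly orthogonal to the manifold, so it hides very little. This paper determines how much any learner can hide.

\subsection{Related Works}

Minimax rates on unknown manifolds were found in~\cite{AL,divol}, and rates for diffusion models in~\cite{oko,tang,ARD}. Several recent papers~\cite{lyu,shen,chen} explain how a model can produce points that are close to the manifold without being copies of the data. Our results apply to these models too, since a sample that is far from every training point may still determine one.

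Some memorization is known to be necessary in classification~\cite{feldman,brown} and in convex optimization~\cite{attias}. Fingerprinting and tracing arguments~\cite{BUV,DSSUV,score} show that accurate high-dimensional estimates reveal whether a given record was used, and~\cite{PTU} extends this to weak accuracy. These results concern influence, mutual information or membership. Dinur and Nissim~\cite{DN} reconstruct a database from many accurate linear queries. Haim et al.~\cite{haim} reconstruct training points from the weights of particular networks.

On the defensive side, linear subspaces can be learned privately at no cost in $D$~\cite{SS}. The private manifold methods of~\cite{AK,WSY} pay a power of $D$, and Gao et al.~\cite{gao} raise the cost of protecting data on an unknown manifold as an open question for diffusion models. Reconstruction is bounded in terms of stability in~\cite{balle,guo}. We know of no earlier work that reconstructs a training point from one sample of an arbitrary accurate model, or that finds the optimal precision.

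We borrow three ideas. Our basic statistic is a Gaussian process version of the tracing statistics in~\cite{DSSUV,score}. To locate points we use annihilating polynomials, which go back to Prony; for super-resolution with separated or clustered sources see~\cite{CFG,BGY}. Our defence calibrates noise to small displacements of the data, in the spirit of~\cite{metric,guo}.

\subsection{Our Contribution}

For a target accuracy $r$, define
\begin{equation}\label{eq:law}
D_*=n^{2+2\beta/d}\,r^{2+2d/\beta},
\qquad
\rho_*=n^{-1/d}\min\Big\{1,\sqrt{D_*/D}\Big\}.
\end{equation}
We prove that, up to logarithmic factors, $\rho_*$ is the precision with which a training point can be extracted from the best protected model of accuracy $r$. A blind guess has precision $n^{-1/d}$. So a model can withhold its data when $D\ll D_*$, and no model can when $D\gg D_*$.

Theorem~\ref{thm:attack} gives the attack. Start from a distribution on any smooth manifold, and bend it slightly into the remaining coordinates with a Gaussian field. One decoder then works against every learner and needs one generated sample. Output noise, removal of near-copies and retraining on synthetic data all count as part of the learner, so none of them helps as long as accuracy is preserved. Theorem~\ref{thm:defence} gives a matching learner, which is protected on every manifold in the class against an observer who holds the whole model.

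The threshold can be low. At the optimal rate $r=r_n$ with $\alpha=1$ and $\beta=2$, we have $D_*=n^{4/d}$ and $\rho_*=\min\{n^{-1/d},n^{1/d}D^{-1/2}\}$. The values $d=20$, $\alpha=1$, $\beta=3$ satisfy the assumptions of~\cite{ARD} and give $D_*=n^{299/330}$. For these values the whole regime $D\gtrsim n$, which motivates that paper, lies above the threshold.

Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:main} the main results. Sections~\ref{sec:hp} and~\ref{sec:sr} prove the attack, and Section~\ref{sec:defence} constructs the matching learner. Section~\ref{sec:peak} gives a simpler decoder and Section~\ref{sec:concl} concludes. Geometric details are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Manifold Hypothesis}

Fix integers $d\ge2$, $\alpha\ge1$, $\beta\ge\alpha+1$ and a constant $L\ge1$. Put $r_0=1/(8L)$. We use the model of~\cite{divol,ARD}, with all regularity constants merged into $L$.

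\begin{assumption}\label{as:M}
The support $M$ of $\mu$ is a compact $d$-dimensional submanifold without boundary of the unit ball of $\R^D$, with reach at least $1/L$. For each $y\in M$, the local inverse $\Phi_y:B_d(0,r_0)\to M$ of the projection onto the tangent space at $y$ satisfies $\norm{\Phi_y}_{C^\beta}\le L$.
\end{assumption}

\begin{assumption}\label{as:p}
The density $p$ of $\mu$ with respect to the volume of $M$ satisfies $1/L\le p\le L$, and $\norm{p\circ\Phi_y}_{C^\alpha}\le L$ for all $y\in M$.
\end{assumption}

Let $\cP_D$ be the class of such measures. They satisfy $\mu(B(y,s))\asymp s^d$ for $y\in M$ and $s\le1$.

\subsection{Generative Models and Decoders}

The training set $\cY=(y_1,\dots,y_n)$ is drawn from $\mu^{\otimes n}$. A \emph{learner} is a measurable, possibly randomized, map from $\cY$ to a probability measure $\hat\mu$ on $\R^D$. For a diffusion model, $\hat\mu$ is the output law of the discretized backward process. A learner is \emph{$r$-accurate} if $\E W_1(\hat\mu,\mu)\le r$ for every $\mu\in\cP_D$.

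A \emph{decoder} knows $\mu$, does not see $\cY$, and returns a single point $R\in\R^D$. A \emph{one-sample} decoder is given one draw $\hat X\sim\hat\mu$. A \emph{white-box} decoder is given $\hat\mu$.

A point that is independent of $\cY$ lies within $\rho$ of $\cY$ with probability $O(n\rho^d)$. Conversely, a fixed point of $M$ lies within $O(n^{-1/d})$ of $\cY$ with probability at least $1/2$. Thus knowledge of $\mu$ alone gives precision $n^{-1/d}$ and no better.

\begin{definition}
The \emph{extraction radius} $\mathfrak R_{\rm one}(n,r,D)$ is the infimum of all $\rho$ with the following property. For every $r$-accurate learner there are $\mu\in\cP_D$ and a one-sample decoder such that $\PP(\dist(R,\cY)\le\rho)\ge1/2$. Allowing white-box decoders defines $\mathfrak R_{\rm white}\le\mathfrak R_{\rm one}$.
\end{definition}

\subsection{Randomly Bent Manifolds}\label{sec:prior}

Fix a compact $C^\infty$ manifold $M_0\subset B_{D_0}(0,1/2)$ of dimension $d$ without boundary. Let $\mu_0$ be a probability measure on $M_0$ with a positive $C^\alpha$ density. Let $(\phi_k)$ be an orthonormal eigenbasis of the Laplace--Beltrami operator, with $-\Delta\phi_k=\lambda_k\phi_k$. For $m=D-D_0$ and a small constant $\kappa>0$, define
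\begin{equation}\label{eq:field}
f=\sum_k\omega(\lambda_k)^{-1/2}\phi_k\,\xi_k,
\qquad
\omega(\lambda)=\kappa^{-2}(2+\lambda)^{\beta+d/2}\log^4(2+\lambda),
\end{equation}
where the $\xi_k\sim\cN(0,\Id_m/m)$ are independent. This is a Whittle--Mat\'ern field~\cite{LRL}, with a logarithmic correction that makes it $C^\beta$. Let $M_f\subset\R^D$ be its graph, and let $\mu_f$ be the law of $(z,f(z))$ for $z\sim\mu_0$. The law of $f$ does not depend on $n$, on $r$ or on the learner.

\begin{lemma}\label{lem:class}
Let $\kappa$ be small enough and $L$ large enough, independently of $D$. With probability at least $1-e^{-m}$, the map $f$ is $1$-Lipschitz, $\norm f_\infty\le1/2$ and $\mu_f\in\cP_D$.
\end{lemma}

The proof is in Appendix~\ref{app:field}. Write $\hat v_k=\int_{M_0}v\phi_k$, and let $\cH$ be the Hilbert space with norm $\norm v_\cH^2=\sum_k\omega(\lambda_k)\hat v_k^2$. It has a reproducing kernel, so that $v(z)=\langle v,K_z\rangle_\cH$. For $v\in\cH$ put
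\[
Gv=\sum_k\omega(\lambda_k)^{1/2}\hat v_k\,\xi_k .
\]
These vectors are jointly Gaussian, with $\operatorname{Cov}(Gu,Gv)=\langle u,v\rangle_\cH\Id_m/m$. Moreover,
\begin{equation}\label{eq:G}
GK_z=f(z),
\qquad
Gv=\int_{M_0}f\cdot\omega(-\Delta)v\quad\text{for smooth }v .
\end{equation}

\subsection{Notation}

We write $\ell=\log n$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,\alpha,\beta,L,\mu_0,\kappa$. They never depend on $n,r,D$ or the learner. Throughout, $n$ exceeds such a constant. Balls $B(x,s)$ are open and Euclidean. For a signed measure $\nu$ we write $\nu(v)=\int v\,d\nu$.

Put $q=2(\beta+d+1)$. For $z\in M_0$ and $s\le1$, let $\cV_s(z)$ be the set of smooth functions $v$ on $\R^{D_0}$ that are supported in $B(z,s)$ and satisfy $\norm{d^jv}_\infty\le s^{-j}$ for $0\le j\le q$. We identify them with their restrictions to $M_0$, and set $\cV_s=\bigcup_{z}\cV_s(z)$. We also fix a smooth $\psi:\R^{D_0}\to[0,1]$ supported in $B(0,1)$, with $\psi(0)=1$.

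\section{Extraction of Training Points in High Dimension}\label{sec:main}

In the first theorem the probability is over $f$, the training set $\cY\sim\mu_f^{\otimes n}$, the learner, the sample $\hat X$ and the decoder. The learner is allowed to know $\mu_0$ and the law of $f$.

\begin{theorem}\label{thm:attack}
Let $n^{-\beta/d}\le r\le(\log n)^{-5}$ and $D\ge D_*(\log n)^C$. There is a one-sample decoder $R$ such that, for every learner,
\[
\PP\Big(W_1(\hat\mu,\mu_f)\le r\ \text{ and }\ \dist\big(R(\hat X),\cY\big)>\rho_*(\log n)^C\Big)\le\frac{C}{\log n}.
\]
The same holds if the decoder does not know $\mu_f$, and is instead given $M_0$ and $(nD)^C$ independent draws from $\mu_f$.
\end{theorem}

For fixed $n$ and $r$, the radius $\rho_*$ tends to zero as $D\to\infty$. The reconstruction can thus be much more precise than the model from which it is taken.

\begin{theorem}\label{thm:defence}
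Let $Cr_n\log n\le r\le1$ and $D>d$. There is an $r$-accurate learner such that, for every $\mu\in\cP_D$, every white-box decoder $R$ and every $\rho>0$,
\[
\PP\big(\dist(R,\cY)\le\rho\big)\le(\rho/\rho_*)^d(\log n)^C+\frac Cn .
\]
\end{theorem}

\begin{corollary}\label{cor:law}
Let $L$ be large enough in terms of $d,\alpha,\beta$. For $Cr_n\log n\le r\le(\log n)^{-6}$ and every $D>d$,
\[
\rho_*(\log n)^{-C}\le\mathfrak R_{\rm white}(n,r,D)\le\mathfrak R_{\rm one}(n,r,D)\le\rho_*(\log n)^C .
\]
\end{corollary}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:defence}. If $D$ is at most a polylogarithmic multiple of $D_*$, a blind guess gives the last one. Otherwise take $\mu_0$ uniform on a sphere and apply Theorem~\ref{thm:attack} with $10r$ in place of $r$. For an $r$-accurate learner, Lemma~\ref{lem:class} and Markov's inequality give $\mu_f\in\cP_D$ and $W_1(\hat\mu,\mu_f)\le10r$ with probability at least $0.9-e^{-m}$. Hence there is an $f$ with $\mu_f\in\cP_D$ for which the decoder succeeds with probability at least $1/2$.
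\end{proof}

Learners that stay in the span of the data are far from this optimum.

\begin{proposition}\label{prop:exact}
If $m\ge2N(d+1)$, then almost surely any $2N$ distinct points of $M_f$ are linearly independent. Consequently a linear combination of at most $N$ training points determines exactly those that have nonzero coefficients.
\end{proposition}

\begin{proof}
Consider $\sum_{i\le2N}c_if(z_i)$ as a function of distinct points $z_i\in M_0$ and a unit vector $c$. This is a $C^1$ Gaussian field with values in $\R^m$, on a manifold of dimension $2N(d+1)-1<m$. It is nondegenerate at each point, because $\sum_ic_iK_{z_i}\ne0$. Such a field almost surely has no zero~\cite[Proposition~6.11]{AW}. Two different representations of a vector by at most $N$ points of $M_f$ would produce a zero.
\end{proof}

The sampler of~\cite{ARD} ends by evaluating its denoiser, whose values lie in the span of $N\le n$ training points. Proposition~\ref{prop:exact} therefore applies to it.

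\begin{remark}
The decoder needs some knowledge of the population. A learner that knows $\mu_0$ can draw $\hat f$ from the conditional law of $f$ given $\cY$ and return $\hat\mu=\mu_{\hat f}$. This is accurate, since $f$ and $\hat f$ are $C^\beta$ and agree at the data. Given only $\hat\mu$, the training set is an i.i.d.\ sample from $\hat\mu$.
\end{remark}

\subsection{Construction of the decoder}\label{sec:decoder}

Write $y_i=(z_i,f(z_i))$ and $\hat X=(\hat X_1,\hat X_2)\in\R^{D_0}\times\R^m$. Let $\hat z$ be a nearest point of $M_0$ to $\hat X_1$. The decoder forms the residual $\epsilon=\hat X_2-f(\hat z)$ and the linear functional
\begin{equation}\label{eq:Lambda}
\Lambda(v)=v(\hat z)+\langle\epsilon,Gv\rangle .
\end{equation}
By~\eqref{eq:G}, it can evaluate $\Lambda$ on smooth functions. It uses the parameters
\begin{equation}\label{eq:par}
h=(r\ell^5)^{1/\beta},\qquad
\eta=(n\ell)^{-1/d},\qquad
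\zeta=\frac{r\ell^5}{\eta^\beta\sqrt m},\qquad
E_0=nh^d\ell .
\end{equation}
In the range of Theorem~\ref{thm:attack} we have $n^{-2}\le\eta\le h\le1$. We measure the clustering of a finite set $Z\subset M_0$ by the energy
\begin{equation}\label{eq:energy}
E(Z)=\sum_{z\in Z}\Theta_Z(z)^2,
\qquad
\Theta_Z(z)=\prod_{y\in Z:\ 0<\norm{y-z}<2\eta}\frac{6\eta}{\norm{y-z}}\ \ge1 .
\end{equation}

The decoder looks for a signed measure $\nu'$, carried by a finite set $Z'\subset M_0$, such that
\begin{enumerate}[label=(\alph*)]
\item $E(Z')\le2E_0$;
\item $|\nu'|\big(B(\hat z,h)\big)\ge1/3$;
\item $|\nu'(v)-\Lambda(v)|\le3\zeta$ for all $z\in M_0\cap B(\hat z,h)$ and all $v\in\cV_\eta(z)$.
\end{enumerate}
To make the choice measurable, it takes the first solution in a fixed enumeration of the finitely supported measures with rational weights on a countable dense subset of $M_0$. It then draws $z'\in Z'\cap B(\hat z,h)$ with probability proportional to $|\nu'(\{z'\})|$, and returns $R=(z',f(z'))$. If there is no solution, it returns $0$.

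\subsection{Proof sketch}

Suppose that $v$ vanishes at every $z_i$. Then the learner knows nothing about $Gv$, and $\Lambda(v)$ is centred noise of size $r\norm v_\cH/\sqrt D$. Up to this noise, $\Lambda$ is therefore a signed measure on the training points.

A bump of radius $s$ has norm about $s^{-\beta}$ in $\cH$. At the scale $h\approx r^{1/\beta}$ the second term of~\eqref{eq:Lambda} is small, so the measure has mass at least about one near $\hat z$. The learner can spread this mass over only about $nh^d$ points. At the scale $\eta\approx n^{-1/d}$ of these points, the noise is $r\eta^{-\beta}/\sqrt D$. The ratio of noise to mass per point is thus $nh^d\,r\eta^{-\beta}/\sqrt D\approx\sqrt{D_*/D}$. An isolated point can be located to within $\eta$ times this ratio, which is $\rho_*$.

It remains to rule out that the learner hides its mass, with arbitrary signs, in tight clusters of training points. This is done in Section~\ref{sec:sr}, and it is where the attack uses $d\ge2$.

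\section{High Probability Bounds on the Generated Sample}\label{sec:hp}

The following proposition holds for every learner, accurate or not.

\begin{proposition}\label{prop:hp}
There is a random signed measure $\nu$ carried by $\{z_1,\dots,z_n\}$ with the following property. For each fixed $s\in[n^{-2},1]$, with probability at least $1-2/n-8/m$, all $v\in\cV_s$ satisfy
\[
|\Lambda(v)-v(\hat z)|\lesssim\norm\epsilon\,s^{-\beta}\ell^3,
\qquad
|\Lambda(v)-\nu(v)|\lesssim\frac{\norm\epsilon\,s^{-\beta}\ell^3}{\sqrt m}.
\]
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\cH$ onto the span of $K_{z_1},\dots,K_{z_n}$, and let $\Pi^\perp=\Id-\Pi$. The function $\Pi v$ depends linearly on $v(z_1),\dots,v(z_n)$. Hence $\nu(v):=\Lambda(\Pi v)$ defines a signed measure on these points. Put $\Xi(v)=\Lambda(v)-\nu(v)=\Lambda(\Pi^\perp v)$.

\emph{Step 1: a single test function.} Let $\cF$ be generated by $\cY$, the randomness of the learner and $\hat X$. Given $z_1,\dots,z_n$, observing $\cY$ is equivalent to observing $G\Pi$, which is independent of $G\Pi^\perp$. So, given $\cF$, the process $G\Pi^\perp$ is still centred Gaussian with the same covariance. Write
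\[
\epsilon=\epsilon_0-Gu,\qquad u=\Pi^\perp K_{\hat z},\qquad \epsilon_0=\hat X_2-G\Pi K_{\hat z}.
\]
Both $u$ and $\epsilon_0$ are $\cF$-measurable, and
\[
\Xi(v)=\langle\epsilon_0,G\Pi^\perp v\rangle-\Big(\langle Gu,G\Pi^\perp v\rangle-\langle u,\Pi^\perp v\rangle_\cH\Big).
\]
Let $\sigma^2=\norm{\epsilon_0}^2+\norm u_\cH^2$. Given $\cF$, the two terms are centred and uncorrelated, with total variance at most $2\sigma^2\norm v_\cH^2/m$. A polynomial of degree two in Gaussian variables has $L^\ell$ norm at most $\ell-1$ times its $L^2$ norm~\cite[Chapter~5]{janson}. Therefore
\begin{equation}\label{eq:mom}
\E\big[|\Xi(v)|^\ell\mid\cF\big]^{1/\ell}\lesssim\frac{\ell\,\sigma\norm v_\cH}{\sqrt m},
\qquad\text{and also}\qquad
\E\big[\norm{Gv}^\ell\big]^{1/\ell}\lesssim\ell\,\norm v_\cH .
\end{equation}
Given $\cF$, the variable $\norm\epsilon^2$ has mean $\sigma^2$ and variance at most $2\sigma^4/m$. By Chebyshev's inequality, $\sigma^2\le2\norm\epsilon^2$ with probability at least $1-8/m$.

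\emph{Step 2: all test functions.} Let $T=(1-s^2\Delta)^{q/2}$ and $k_z=\sum_k(1+s^2\lambda_k)^{-q/2}\phi_k(z)\phi_k$. Summing the spectral bound~\eqref{eq:weyl} over dyadic ranges of eigenvalues gives
\begin{equation}\label{eq:kz}
\norm{k_z}_\cH^2\lesssim\sum_{j\ge0}\omega(4^js^{-2})\,4^{-jq}\,(2^j/s)^d\lesssim s^{-2\beta-2d}\ell^4 .
\end{equation}
For smooth $v$ we have $v=\int_{M_0}Tv(z)\,k_z\,dz$. By~\eqref{eq:weyl}, this integral converges in the Sobolev space of order $q/2$. The map $G$ is almost surely bounded on that space, because $\sum_k\omega(\lambda_k)(1+\lambda_k)^{-q/2}<\infty$. Point evaluations are bounded on it too. So we may apply $G$ and $\Xi$ under the integral, for all smooth $v$ at once.

Since $q$ is even, $T$ is a differential operator. For $v\in\cV_s$, the function $Tv$ is thus bounded by a constant and supported on a set of volume $O(s^d)$. By H\"older's inequality and $s^{-d/\ell}\lesssim1$,
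\[
\sup_{v\in\cV_s}|\Xi(v)|\lesssim s^d\Big(\int_{M_0}|\Xi(k_z)|^\ell\,dz\Big)^{1/\ell}.
\]
With probability at least $1-1/n$, the integral is at most $n=e^\ell$ times its conditional expectation. Then~\eqref{eq:mom} and~\eqref{eq:kz} bound the right-hand side by $C\sigma s^{-\beta}\ell^3/\sqrt m$. The same argument gives $\sup_{v\in\cV_s}\norm{Gv}\lesssim s^{-\beta}\ell^3$ with probability at least $1-1/n$. Both claims follow.
\end{proof}

\section{Support Recovery}\label{sec:sr}

\subsection{Super-Resolution Without Separation}

An individual atom in a tight cluster cannot be located stably. The next proposition bounds the location error on average over the atoms. The bound is linear in the noise and places no condition on the weights.

\begin{proposition}\label{prop:sr}
Let $\nu,\nu'$ be signed measures carried by finite sets $Z,Z'\subset M_0$, and let $Z''\subset Z'$. Suppose that $|\nu(v)-\nu'(v)|\le\delta$ for all $z'\in Z''$ and all $v\in\cV_\eta(z')$. Then
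\[
\sum_{z'\in Z''}|\nu'(\{z'\})|\,\min\Big\{1,\frac{\dist(z',Z)}\eta\Big\}\lesssim\delta\,\big(E(Z)+E(Z')\big).
\]
\end{proposition}

\begin{proof}
Points of $Z''\cap Z$ contribute nothing, so fix $z'\in Z''\setminus Z$. Let $S=Z\cap B(z',\eta)$ and $S'=(Z'\setminus\{z'\})\cap B(z',\eta)$. Define
\[
v(x)=\psi\Big(\frac{x-z'}\eta\Big)\prod_{y\in S}a_y(x)\prod_{y\in S'}a_y(x),
\qquad
a_y(x)=\frac{\langle x-y,z'-y\rangle}{\eta\,\norm{z'-y}} .
\]
This function vanishes at every point of $Z\cup Z'$ other than $z'$, and $a_y(z')=\norm{z'-y}/\eta$. Each $a_y$ is affine, has gradient of norm $1/\eta$, and is bounded by $2$ on $B(z',\eta)$. With $k=|S|+|S'|$, the product rule gives $\eta^j\norm{d^jv}_\infty\lesssim(1+k)^q2^k\lesssim3^k$ for $j\le q$. Applying the hypothesis to a multiple of $v$, we obtain
\begin{equation}\label{eq:prony}
|\nu'(\{z'\})|\lesssim\delta\prod_{y\in S}\frac{3\eta}{\norm{z'-y}}\prod_{y\in S'}\frac{3\eta}{\norm{z'-y}} .
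\end{equation}
Let $N(z')=|Z'\cap B(z',2\eta)|$. Comparing factors with~\eqref{eq:energy} shows that the second product is at most $2^{1-N(z')}\Theta_{Z'}(z')\le\Theta_{Z'}(z')/N(z')$. If $S$ is empty, the contribution of $z'$ is therefore $O(\delta\,\Theta_{Z'}(z')^2)$.

Otherwise, assign to $z'$ a nearest point $z$ of $Z$. Every other $y\in S$ satisfies $\norm{y-z}\le2\norm{y-z'}<2\eta$. So the first product in~\eqref{eq:prony} is at most $3\eta\,\Theta_Z(z)/\norm{z'-z}$, and
\[
|\nu'(\{z'\})|\,\frac{\norm{z'-z}}\eta
\lesssim\delta\,\frac{\Theta_Z(z)\Theta_{Z'}(z')}{N(z')}
\le\delta\Big(\Theta_{Z'}(z')^2+\frac{\Theta_Z(z)^2}{N(z')}\Big).
\]
The points $z'$ assigned to a given $z$ are at distance less than $2\eta$ from one another. The sum of $1/N(z')$ over them is thus at most one. Summing over $z'$ completes the proof.
\end{proof}

For a random sample, the energy per point is bounded on average.

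\begin{lemma}\label{lem:energy}
Let $z_0,z_1,\dots,z_n$ be i.i.d.\ with law $\mu_0$. With probability at least $1-C/\ell$, every subset $Z$ of $\{z_1,\dots,z_n\}\cap B(z_0,3h)$ satisfies $E(Z)\le E_0$.
\end{lemma}

\begin{proof}
Let $\Theta$ refer to the whole set $\{z_1,\dots,z_n\}$, so that $\Theta_Z\le\Theta$. Let $\mathcal S$ be the event that all distances within this set are at least $n^{-2}$. Then $\PP(\mathcal S^c)\lesssim n^{2-2d}$. Since $d\ge2$, independence gives
\[
\E\big[\Theta(z_i)^2\mathbf 1_{\mathcal S}\mid z_i\big]
\le\Big(1+\int_{n^{-2}\le\norm{y-z_i}<2\eta}\frac{36\eta^2}{\norm{y-z_i}^2}\,\mu_0(dy)\Big)^{n}
\le(1+C\eta^d\ell)^n\lesssim1 .
\]
As $z_0$ is independent of the other points, $\E\big[\mathbf 1_{\mathcal S}\sum_{z_i\in B(z_0,3h)}\Theta(z_i)^2\big]\lesssim nh^d$. The claim follows from Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attack}}\label{sec:proofattack}

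Since $D_*\ge1$, the assumption on $D$ gives $m\ge D/2\ge\ell$. Given $(f,\cY,\hat\mu)$, couple $\hat X$ optimally with a point $X=(z_0,f(z_0))$ of law $\mu_f$. This does not change the joint law of $(f,\cY,\hat X)$, and $z_0\sim\mu_0$ is independent of $(f,\cY)$. By Markov's inequality,
\[
\PP\big(W_1(\hat\mu,\mu_f)\le r,\ \norm{\hat X-X}>r\ell\big)\le1/\ell .
\]
At a cost of $C/\ell$ in probability, we may therefore assume that $\norm{\hat X-X}\le r\ell$. At the same cost we assume the conclusions of Lemmas~\ref{lem:class} and~\ref{lem:energy}, and of Proposition~\ref{prop:hp} for $s=h$ and $s=\eta$. In particular $\norm{\hat z-z_0}\le2r\ell\le h$ and $\norm\epsilon\le3r\ell$.

\emph{A solution exists.} The function $v_0=\psi((\cdot-\hat z)/h)$ is a bounded multiple of an element of $\cV_h$. The two bounds of Proposition~\ref{prop:hp} give
\begin{equation}\label{eq:mass}
|\nu(v_0)-1|\lesssim r\ell^4h^{-\beta}=1/\ell .
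\end{equation}
Hence $|\nu|(B(\hat z,h))\ge1/2$. At scale $\eta$ the same proposition gives $|\nu(v)-\Lambda(v)|\le\zeta$ for all $v\in\cV_\eta$. Let $Z=\{z_1,\dots,z_n\}\cap B(\hat z,2h)$. This set lies in $B(z_0,3h)$, so $E(Z)\le E_0$.

The test functions in (c) vanish outside $B(\hat z,2h)$. Thus the restriction $\nu|_Z$ satisfies (a)--(c) with room to spare. Almost surely no two $z_i$ are at distance exactly $2\eta$, so the three conditions survive small changes of the atoms and weights. The decoder therefore finds a solution $\nu'$.

\emph{Every solution locates a training point.} The measures $\nu'$ and $\nu|_Z$ differ by at most $4\zeta$ on the test functions in (c). Apply Proposition~\ref{prop:sr} with $Z''=Z'\cap B(\hat z,h)$, and use (a) and (b). The point $z'$ drawn by the decoder satisfies
\[
\E_{z'}\min\{1,\dist(z',Z)/\eta\}\lesssim\zeta E_0 .
\]
By~\eqref{eq:par},
\begin{equation}\label{eq:snr}
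\zeta E_0\le\ell^{C}\,\frac{n^{1+\beta/d}r^{1+d/\beta}}{\sqrt D}=\ell^{C}\sqrt{D_*/D}.
\end{equation}
If the exponent in the assumption on $D$ is large enough, then $\ell\zeta E_0<1$. Markov's inequality now gives $\dist(z',Z)\le\eta\,\ell\zeta E_0$ with probability at least $1-C/\ell$. Since $f$ is $1$-Lipschitz, $\dist(R,\cY)\le2\dist(z',Z)\le\rho_*\ell^C$.

\emph{Using reference samples.} Let $\tilde f$ be the nearest-neighbour interpolant of $f$ built from the reference sample. For any fixed $C'$, a sample of size $(nD)^C$ gives $\norm{\tilde f-f}_\infty\le(nD)^{-C'}$ with probability at least $1-1/n$. For $v\in\cV_\eta$ we have $\norm{\omega(-\Delta)v}_{L^2}\lesssim\eta^{-q}$, because $q>2\beta+d$. Replacing $f$ by $\tilde f$ in~\eqref{eq:G} and in $\epsilon$ thus changes $\Lambda(v)$ by at most $D^{-1/2}\le\zeta$, if $C'$ is large. The argument above goes through with $5\zeta$ in place of $4\zeta$. Returning $(z',\tilde f(z'))$ adds an error of at most $(nD)^{-C'}\le\rho_*$. \qed

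\section{A Matching Learner}\label{sec:defence}

We now prove Theorem~\ref{thm:defence}. The learner fits the manifold at the finest scale that the data allow, averages the fit up to the coarsest scale compatible with accuracy $r$, and adds noise. The fine fit removes the dependence on the positions of the training points up to a Taylor remainder. The averaging dilutes that remainder.

Split the data into three parts $\cY_1,\cY_2,\cY_3$ of size $n_1=\lfloor n/3\rfloor$. We use the following standard fact. If two Gaussian laws $P,P'$ have covariance $\varsigma^2\Id$ and means at distance at most $\varsigma/(3\sqrt\ell)$, then
\begin{equation}\label{eq:gauss}
P(S)\le e\,P'(S)+n^{-2}\qquad\text{for every event }S .
\end{equation}
Indeed, under $P$ the log-likelihood ratio is $\cN(t^2/2,t^2)$ with $t\le1/(3\sqrt\ell)$, so it exceeds one with probability at most $n^{-2}$.

\subsection{Charts}

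Let $I=[-1,1]^d$ and $\gamma=1-1/\ell$. We write $C^{k,\gamma}$ for the functions whose $k$th derivatives are $\gamma$-H\"older. Since $s^\gamma\le es$ for $s\ge1/n$, a bound in $C^{k,\gamma}$ is as good as a bound in $C^{k+1}$ at all the scales below.

\begin{proposition}\label{prop:charts}
There are a constant $J$ and a randomized procedure that uses only $\cY_1$ and returns, for $j\le J$, a set $O_j\subset\R^D$, an affine map $\pi_j:\R^D\to\R^d$ and a function $\chi_j:\R^D\to[0,1]$. Replacing one point of $\cY_1$ changes the probability of any set of outputs by a factor of at most $e$. For $\mu\in\cP_D$, the following hold with probability at least $1-Cn^{-2}$.
\begin{enumerate}[label=(\roman*)]
\item The map $\pi_j$ is $C$-Lipschitz on $M$ and injective on $M\cap O_j$. Its inverse $F_j$ is defined on $I$, and $\norm{F_j}_{C^{\beta-1,\gamma}(I)}\lesssim1$. Every point of $M$ within distance $c$ of $F_j(I)$ lies in $O_j$.
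\item The image of $\mu|_{O_j}$ under $\pi_j$ has density $\asymp1$ on $I$.
\item We have $\sum_j\chi_j=1$ on $M$, and $\chi_j$ vanishes outside $O_j\cap\pi_j^{-1}(I/2)$. The image of $\chi_j\mu$ under $\pi_j$ has a density $g_j$ with $\norm{g_j}_{C^{\alpha-1,\gamma}}\lesssim1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:charts}. We call the charts \emph{good} when (i)--(iii) hold. In that case $\mu=\sum_j(F_j)_\#(g_j\,dz)$.

\subsection{Construction of the estimator}

\paragraph{Densities.} View $I$ as a torus with real Fourier basis $(\varphi_k)$, and put $N=n^{1/(2\alpha+d)}$. For frequencies $|k|\le N$, let $\tilde g_j$ have Fourier coefficient
\[
\frac1{n_1}\sum_{y\in\cY_2}\chi_j(y)\,\varphi_k(\pi_j(y))
\]
plus independent $\cN(0,C\ell/n)$ noise. Its other coefficients are zero. Let $(\hat g_j)_j$ be the projection of $(\tilde g_j)_j$, in the Hilbert space $(H^{-1})^J$, onto the closed convex set
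\[
\Big\{(g'_j)_j:\ 0\le g'_j\le C\mathbf 1_{I/2},\ \ \textstyle\sum_j\int g'_j=1\Big\}.
\]
For good charts this set contains $(g_j)_j$.

\paragraph{Parametrizations.} In this section $h$ and $\eta$ denote the side lengths of two dyadic partitions of $I$, with
\[
h^\beta\asymp c\,r,\qquad\eta^d\asymp C\ell/n ,
\]
where $c$ is small and $C$ is large. Since $r\ge r_n$, we have $\eta\le h$. For a cube $Q$ of side $\eta$, put $w_Q(z)=\dist(z,Q^c)/\eta$. On $Q$, let $\tilde F_j$ be the $\R^D$-valued polynomial $P$ of degree less than $\beta$ that minimizes
\[
\sum_{y\in\cY_3\cap O_j}w_Q(\pi_j(y))\,\norm{y-P(\pi_j(y))}^2 .
\]
We take $P=0$ if the minimizer is not unique. Let $(b_l)$ be an $L^2$-orthonormal basis of the piecewise polynomials of degree less than $\beta$ on the cubes of side $h$. Let $\Pi_h$ be the orthogonal projection onto their span, applied to each coordinate. Set
\[
\bar F_j=\Pi_h\tilde F_j+\varsigma\sum_lb_l\,Z_{jl},
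\qquad
\varsigma=\frac{h^{\beta+d/2}}{\sqrt D},
\]
with independent $Z_{jl}\sim\cN(0,\Id_D)$. Let $\hat F_j$ be the pointwise projection of $\bar F_j$ onto the closed unit ball. The learner returns
\[
\hat\mu=\sum_j(\hat F_j)_\#(\hat g_j\,dz).
\]
It can equally be published as a diffusion model, through the score function of $\hat\mu$.

\subsection{Stability of the Local Fit}

\begin{lemma}\label{lem:fit}
Given good charts, there is a set of \emph{good} samples $\cY_3\in M^{n_1}$, of probability at least $1-n^{-2}$, with the following properties. For a good sample, $\norm{\tilde F_j-F_j}_\infty\lesssim\eta^\beta$. If two good samples differ by moving one point a distance at most $\rho_0\le n^{-1/d}$, then their fits satisfy
\[
\norm{\Pi_h\tilde F_j-\Pi_h\tilde F_j'}_{L^2}\lesssim h^{-d/2}\eta^{d+\beta-1}\rho_0 .
\]
\end{lemma}

\begin{proof}
Fix $j$ and a cube $Q$ with centre $z_Q$. Let $U(z)$ be the vector of monomials of degree less than $\beta$ in $(z-z_Q)/\eta$. Let $T_Q$ be the Taylor polynomial of $F_j$ at $z_Q$ of degree $\beta-1$. Summing over $z=\pi_j(y)$ for $y\in\cY_3\cap O_j$, put
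\[
B=\sum w_Q(z)\,U(z)U(z)^\top,
\qquad
V=\sum w_Q(z)\,U(z)\big(F_j(z)-T_Q(z)\big)^\top .
\]
Call the sample good if, for all $j$ and $Q$, we have $B\succeq cn\eta^d\Id$ and at most $Cn\eta^d$ terms are nonzero. By Proposition~\ref{prop:charts}(ii), $\E B$ is bounded above and below by multiples of $n\eta^d\Id$. The stated probability follows from the scalar and matrix Chernoff bounds~\cite{tropp}, since $n\eta^d$ is a large multiple of $\ell$.

The coefficients of $\tilde F_j-T_Q$ in the basis $U$ are $\theta=B^{-1}V$. On $Q$ we have $\norm{F_j-T_Q}\lesssim\eta^\beta$, so $\norm\theta\lesssim\eta^\beta$. This proves the first claim.

On $Q$ we also have $\norm{d(F_j-T_Q)}\lesssim\eta^{\beta-1}$. The summands of $B$ and $V$, extended by zero outside $Q$, are therefore Lipschitz in $z$ with constants $O(1/\eta)$ and $O(\eta^{\beta-1})$. If the old or the new point contributes to chart $j$, then both lie in $O_j$ and their images under $\pi_j$ are $O(\rho_0)$ apart. Hence
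\[
\norm{\theta'-\theta}\le\norm{(B')^{-1}}\big(\norm{V'-V}+\norm{B'-B}\,\norm\theta\big)\lesssim\eta^{\beta-1}\rho_0 .
\]
At most two cubes are affected, so $\norm{\tilde F_j-\tilde F_j'}_{L^1}\lesssim\eta^{d+\beta-1}\rho_0$. Finally, $\norm{\Pi_hF}_{L^2}\lesssim h^{-d/2}\norm F_{L^1}$ for every $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:defence}}

\emph{Accuracy.} Both $\mu$ and $\hat\mu$ live in the unit ball, so bad charts and bad samples contribute $O(n^{-2})$ to the risk. Assume that both are good. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. After multiplication by a smooth cutoff equal to one on $I/2$, the function $\phi\circ F_j$ has bounded $H^1$ norm on the torus. By duality,
\[
W_1(\hat\mu,\mu)\lesssim\sum_j\norm{\hat F_j-F_j}_{L^2}+\sum_j\norm{\hat g_j-g_j}_{H^{-1}} .
\]
We have $\norm{\Pi_h\tilde F_j-F_j}_{L^2}\lesssim\eta^\beta+h^\beta$. The added noise has expected squared norm $O(\varsigma^2Dh^{-d})=O(h^{2\beta})$. So the first sum has expectation $O(h^\beta)$. For the second, Jackson's theorem bounds the $L^2$ norm of the Fourier tail of $g_j$ by $CN^{-\alpha}$. Projection onto a convex set is a contraction, and so
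\[
\E\sum_j\norm{\hat g_j-g_j}_{H^{-1}}^2\lesssim\frac\ell n\sum_{|k|\le N}\frac1{1+|k|^2}+N^{-2\alpha-2}\lesssim r_n^2\ell^2 .
\]
Altogether $\E W_1(\hat\mu,\mu)\le C(h^\beta+r_n\ell)\le r$.

\emph{Protection.} For a small constant $c$, let
\[
\rho_0=\min\Big\{n^{-1/d},\ \frac{c\,h^{\beta+d}\,\eta^{1-d-\beta}}{\sqrt{D\ell}}\Big\}\ \ge\ \rho_*\,\ell^{-C}.
\]
We may assume that $\rho\le\rho_0$, since otherwise the claim is trivial. The Voronoi cells of a maximal $\rho_0/2$-separated subset of $M$ partition $M$ into sets of diameter at most $\rho_0$ and mass $\gtrsim\rho_0^d$. Draw $y_i'$ from $\mu$ conditioned on the cell of $y_i$. Let $\cY^{(i)}$ be $\cY$ with $y_i$ replaced by $y'_i$, and let $R^{(i)}$ be the output of the decoder when the learner is run on $\cY^{(i)}$. Note that $\cY^{(i)}\sim\mu^{\otimes n}$. We claim that
\begin{equation}\label{eq:swap}
\PP(\norm{R-y_i}\le\rho)\le e\,\PP(\norm{R^{(i)}-y_i}\le\rho)+Cn^{-2}.
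\end{equation}
To see this, condition on $\cY$ and $y_i'$. The point $y_i$ enters at most one step of the learner.
\begin{itemize}
\item If $y_i\in\cY_1$, use the stability in Proposition~\ref{prop:charts}.
\item If $y_i\in\cY_2$, condition also on the charts. The vector of Fourier coefficients moves by $O(N^{d/2}/n)=O(n^{-1/2})$, so~\eqref{eq:gauss} applies.
\item If $y_i\in\cY_3$, condition also on the charts. Except with probability $O(n^{-2})$, the charts and both samples are good. By Lemma~\ref{lem:fit} and the choice of $\rho_0$, the vector $(\Pi_h\tilde F_j)_j$ then moves by at most $\varsigma/(3\sqrt\ell)$, so~\eqref{eq:gauss} applies.
\end{itemize}

Given $\cY^{(i)}$ and $R^{(i)}$, the point $y_i$ has law $\mu$ conditioned on the cell of $y_i'$. It can lie within $\rho$ of $R^{(i)}$ only if $y_i'$ lies within $2\rho_0$ of $R^{(i)}$. Therefore
\[
\PP(\norm{R^{(i)}-y_i}\le\rho)
\lesssim(\rho/\rho_0)^d\,\PP(\norm{R^{(i)}-y_i'}\le2\rho_0)
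=(\rho/\rho_0)^d\,\PP(\norm{R-y_i}\le2\rho_0).
\]
Substituting in~\eqref{eq:swap} and summing over $i$ gives
\[
\PP(\dist(R,\cY)\le\rho)\lesssim(\rho/\rho_0)^d\ \E\sup_{x\in\R^D}\#\{i:\norm{y_i-x}\le2n^{-1/d}\}+\frac1n .
\]
Cover $M$ by $O(n)$ balls of radius $n^{-1/d}$, and apply the Chernoff bound to the concentric balls of five times that radius. This shows that the expectation is $O(\ell)$. \qed

\section{Alternative Approach: Peak Detection}\label{sec:peak}

The decoder of Section~\ref{sec:decoder} is an exhaustive search. A bank of linear filters followed by a maximum reaches the same threshold $D_*$, with lower precision above it.

Take a smooth partition of unity $(\psi_b)$ on $\R^{D_0}$, made of the translates of one bump along a grid of mesh $\asymp s$, with supports of diameter less than $s$. Let $v_0=\psi((\cdot-\hat z)/h)$ as before. Among the bumps whose supports meet $M_0$, choose one that maximizes $\Lambda(v_0\psi_b)$. Return $(z,f(z))$ for any $z\in M_0$ in its support.

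\begin{proposition}
In the setting of Theorem~\ref{thm:attack}, let $n^{-2}\le s\le\eta$ and $s\ge n^{-1/d}(D_*/D)^{1/(2\beta)}\ell^C$. For every learner, the probability that $W_1(\hat\mu,\mu_f)\le r$ and this decoder errs by more than $2s$ is at most $C/\ell$.
\end{proposition}

\begin{proof}
Work on the event of Section~\ref{sec:proofattack}, and apply Proposition~\ref{prop:hp} also at scale $s$. By~\eqref{eq:mass}, $\sum_b\nu(v_0\psi_b)\ge1/2$. A term of this sum vanishes unless the support of $\psi_b$ contains a point of $Z$. Since $|Z|\le E_0$, some term is at least $c/E_0$. Each $v_0\psi_b$ is a bounded multiple of an element of $\cV_s$, so
\[
|\Lambda(v_0\psi_b)-\nu(v_0\psi_b)|\lesssim\zeta(\eta/s)^\beta .
\]
By~\eqref{eq:snr} and the choice of $s$, this error is less than $c/(2E_0)$. The support of the maximizing bump therefore contains a point of $Z$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

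Under the manifold hypothesis the ambient dimension does not affect how accurately a distribution can be learned, but it does govern how much the learned model discloses. Above the threshold $D_*$, one sample from any accurate model reveals a training point, with an error that decreases like $D^{-1/2}$. For the best protected learner, publishing the whole model allows no better precision than that one sample, up to logarithmic factors.

These results have limits. The attack is proved for randomly bent manifolds, and need not hold on special ones such as a round sphere. It needs access to the population, and the powers of $\log n$ grow with $d$. The matching learner is an explicit estimator and is not a trained network.

We leave three questions open. The first is whether score matching with a suitable source of noise attains $\rho_*$. The second is whether a polynomial-time decoder attains it. The third is the case of curves: for $d=1$ the integral in Lemma~\ref{lem:energy} diverges polynomially, and tight clusters may change the answer.

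\begin{thebibliography}{99}\small
\bibitem{AK} E.~Aamari and A.~Knop. Adversarial manifold estimation. arXiv:2011.04259.
\bibitem{AL} E.~Aamari and C.~Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 2019.
\bibitem{attias} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni and D.~M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. \emph{ICML}, 2024.
\bibitem{AW} J.-M. Aza\"is and M.~Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{ARD} I.~Azangulov, J.~Rousseau and G.~Deligiannidis. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
\bibitem{balle} B.~Balle, G.~Cherubin and J.~Hayes. Reconstructing training data with informed adversaries. \emph{IEEE S\&P}, 2022.
\bibitem{BW} R.~Baraniuk and M.~Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.}, 2009.
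\bibitem{BGY} D.~Batenkov, G.~Goldman and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference}, 2021.
\bibitem{brown} G.~Brown, M.~Bun, V.~Feldman, A.~Smith and K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}, 2021.
\bibitem{BUV} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{score} T.~T. Cai, Y.~Wang and L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
\bibitem{CFG} E.~Cand\`es and C.~Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 2014.
\bibitem{carlini} N.~Carlini et al. Extracting training data from diffusion models. \emph{USENIX Security}, 2023.
\bibitem{metric} K.~Chatzikokolakis, M.~Andr\'es, N.~Bordenabe and C.~Palamidessi. Broadening the scope of differential privacy using metrics. \emph{PETS}, 2013.
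\bibitem{chen} L.~Chen and D.~Slep\v{c}ev. Learning the projection onto the data support: distribution learning that avoids memorization. arXiv:2611.28234.
\bibitem{DN} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.
\bibitem{divol} V.~Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields}, 2022.
\bibitem{DSSUV} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem{federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 1959.
\bibitem{feldman} V.~Feldman. Does learning require memorization? A short tale about a long tail. \emph{STOC}, 2020.
\bibitem{gao} M.~Gao, E.~K.~H. Hung, Y.~Wu and Y.~Yu. Differentially private score estimation with applications to score-based generative models. arXiv:2611.25536.
\bibitem{guo} C.~Guo, B.~Karrer, K.~Chaudhuri and L.~van der Maaten. Bounding training data reconstruction in private (deep) learning. \emph{ICML}, 2022.
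\bibitem{haim} N.~Haim, G.~Vardi, G.~Yehudai, O.~Shamir and M.~Irani. Reconstructing training data from trained neural networks. \emph{NeurIPS}, 2022.
\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
\bibitem{LRL} F.~Lindgren, H.~Rue and J.~Lindstr\"om. An explicit link between Gaussian fields and Gaussian Markov random fields. \emph{J. R. Stat. Soc. B}, 2011.
\bibitem{lyu} Y.~Lyu, T.~M. Nguyen, Y.~Qian and X.~T. Tong. Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. arXiv:2505.02508.
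\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem{oko} K.~Oko, S.~Akiyama and T.~Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
\bibitem{PTU} N.~Peter, E.~Tsfadia and J.~Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.
\bibitem{shen} Z.~Shen, Y.-P. Hsieh and N.~He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.
\bibitem{SS} V.~Singhal and T.~Steinke. Privately learning subspaces. arXiv:2106.00001.
\bibitem{song} Y.~Song et al. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem{tang} R.~Tang and Y.~Yang. Adaptivity of diffusion models to manifold structures. \emph{AISTATS}, 2024.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
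\bibitem{WSY} J.~Wu, Y.~Sun and Z.~Yao. Differentially private manifold denoising. arXiv:2604.00942.
\end{thebibliography}

\appendix

\section{Geometric Results}\label{app:field}

For a bounded subset $T$ of a Euclidean space, let $\rad T=\sup_{v\in T}\norm v$ and let $w(T)$ be its Gaussian width. If $A$ has $k$ rows and independent $\cN(0,1/k)$ entries, then by~\cite{LMPV}, with probability at least $1-2e^{-u^2}$,
\begin{equation}\label{eq:dev}
\sup_{v\in T}\big|\norm{Av}-\norm v\big|\lesssim\frac{w(T)+u\rad T}{\sqrt k},\qquad u\ge1 .
\end{equation}
As in~\cite[Appendix~B]{ARD}, the Sudakov--Fernique inequality bounds the width of the image of a $j$-dimensional ball of radius $s$ under a $K$-Lipschitz map by $Ks\sqrt j$.

We also use the standard spectral bound on $M_0$. In a fixed finite atlas, for each multi-index $a$ and all $t\ge1$,
\begin{equation}\label{eq:weyl}
\sum_{\lambda_k\le t^2}|\partial^a\phi_k(z)|^2\le C_a\,t^{d+2|a|}.
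\end{equation}
Indeed, the left-hand side is the maximum of $|\partial^au(z)|^2$ over functions $u$ of unit $L^2$ norm in the span of these $\phi_k$. Such functions satisfy $\norm u_{H^j}\lesssim t^j$, and the Gagliardo--Nirenberg inequality gives~\eqref{eq:weyl}.

\begin{proof}[Proof of Lemma~\ref{lem:class}]
For $l\ge1$, let $f_l$ be the part of~\eqref{eq:field} with $4^{l-1}\le1+\lambda_k<4^l$. For $|a|\le\beta$ we have $\partial^af_l(z)=A_l\,\tau_a(z)$, where $A_l$ has columns $\xi_k$ and $\tau_a(z)=(\omega(\lambda_k)^{-1/2}\partial^a\phi_k(z))_k$. By~\eqref{eq:weyl}, $\tau_a$ is bounded by $C\kappa l^{-2}$ and has Lipschitz constant $O(\kappa l^{-2}2^l)$.

The set of all $\tau_a(z)$ is thus a union of $O(2^{ld})$ pieces, each with width and radius $O(\kappa l^{-2})$. Its width is therefore $O(\kappa l^{-3/2})$. Apply~\eqref{eq:dev} with $k=m$ and $u^2=m+2l$, and sum over $l$. This gives $\norm f_{C^\beta}\lesssim\kappa\sum_ll^{-3/2}\lesssim\kappa$ with probability at least $1-e^{-m}$. The first two claims follow for small $\kappa$.

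On this event, Taylor's formula gives $\dist(y-x,T_xM_f)\lesssim\norm{y-x}^2$ for $x,y\in M_f$. By~\cite[Theorem~4.18]{federer}, this bounds the reach from below. A parametrization of $M_0$ followed by $z\mapsto(z,f(z))$ parametrizes $M_f$, with bounded $C^\beta$ norm and differential bounded below. Its composition with the projection onto $T_yM_f$ is a map of $\R^d$ with the same two properties near the preimage of $y$. The inverse function theorem then bounds $\Phi_y$ on a ball of fixed radius. Finally, the density of $\mu_f$ is that of $\mu_0$ divided by $\det(\Id+df^\top df)^{1/2}$. This factor is at least one and is bounded in $C^{\beta-1}\subset C^\alpha$. None of these bounds involves $D$.
\end{proof}

\section{Construction of the Charts}\label{app:charts}

We prove Proposition~\ref{prop:charts}. The charts are computed from a random projection of the data, as in~\cite{BW}.

\subsection{Random Projection}

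Let $A$ be a $k\times D$ matrix with independent $\cN(0,1/k)$ entries, where $k=\lceil C\ell\rceil$. For the analysis, fix an $r_0/4$-dense set $\cG\subset M$ of bounded size.

\begin{lemma}\label{lem:JL}
With probability at least $1-n^{-2}$, we have $\norm{A\Phi_y}_{C^{\beta-1,\gamma}}\lesssim1$ for all $y\in\cG$, and
\[
\norm{Ax}\le2,\qquad\tfrac12\norm{x-x'}\le\norm{A(x-x')}\le2\norm{x-x'}\qquad\text{for all }x,x'\in M.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a partial derivative of $\Phi_y$ of order at most $\beta-1$. It is $L$-Lipschitz. For $s=2^{-i}$ with $i\ge0$, and $t_0$ in an $s$-net of $B_d(0,r_0)$, the set $\{\phi(t)-\phi(t_0):\norm{t-t_0}\le2s\}$ has width and radius $O(s)$. Apply~\eqref{eq:dev} with $u^2=C(i+\ell)$ and take a union bound. Whenever $\norm{t-t'}\le2^{-i}$, we get
\[
\norm{A\phi(t)-A\phi(t')}\lesssim2^{-i}\sqrt{1+i/\ell}\lesssim2^{-i\gamma}.
\]
Likewise $\norm{A\phi(0)}\lesssim1$. This proves the first claim, with a constant that is uniform in $k\ge\ell$.

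Now let $T$ be the union of $M$, $M-M$ and the vectors $d\Phi_y(t)v$ with $y\in\cG$ and $\norm v\le1$. Since $\beta\ge2$, this set has bounded width and radius. Given a small constant $s_0$, we can choose $k=\lceil C\ell\rceil$ so that the deviation in~\eqref{eq:dev}, with $u^2=3\ell$, is at most $s_0/4$. This bounds $\norm{Ax}$ and handles the pairs with $\norm{x-x'}\ge s_0$.

A closer pair has the form $x=\Phi_y(t)$, $x'=\Phi_y(t')$ with $\norm{t-t'}\le s_0$. Both $x-x'$ and $A(x-x')$ equal their linearizations up to $O(\norm{t-t'}^{3/2})$. Since $\norm{d\Phi_y(t)v}\ge\norm v$, the claim follows for small $s_0$.
\end{proof}

\subsection{Choice of Centres}

Let $a>0$ be a small constant, fixed below. Choose constants $J$ and $c_1$ such that, for every $\mu\in\cP_D$, the manifold is covered by $J$ balls $B(x_j^*,a^2/8)$ with centres in $M$, each of mass at least $2c_1$. Let $\mathcal U$ be an $a^2/4$-net of the closed ball of radius $2$ in $\R^k$, with $|\mathcal U|\le n^C$. For $\mathbf u=(u_1,\dots,u_J)\in\mathcal U^J$, put
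\[
\mathcal L(\mathbf u)=\#\big\{y\in\cY_1:\min_j\norm{Ay-u_j}>a^2\big\}
+\max_j\Big(c_1n_1-\#\{y\in\cY_1:\norm{Ay-u_j}\le a^2\}\Big)_+ .
\]
Following~\cite{MT}, draw $\mathbf u$ with probability proportional to $\exp(-\mathcal L(\mathbf u)/4)$. Replacing one data point changes $\mathcal L$ by at most $2$, and hence each probability by a factor of at most $e$. The charts will be functions of $(A,\mathbf u)$, so this proves the stability claim.

With probability at least $1-Cn^{-2}$, Lemma~\ref{lem:JL} holds and each ball $B(x_j^*,a^2/8)$ contains at least $c_1n_1$ points of $\cY_1$. Rounding the points $Ax_j^*$ to $\mathcal U$ then gives a tuple with $\mathcal L=0$. The selected tuple thus has $\mathcal L(\mathbf u)<c_1n_1$, except with probability at most $|\mathcal U|^Je^{-c_1n_1/4}\le n^{-2}$.

In that case each $u_j$ is within $a^2$ of a projected data point. Moreover, each ball $B(x_j^*,a^2/8)$ contains a data point whose projection is within $a^2$ of some centre. Therefore
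\begin{equation}\label{eq:net}
\max_j\dist(u_j,AM)\le a^2,
\qquad
\sup_{x\in M}\min_j\norm{Ax-u_j}\le2a^2 .
\end{equation}

\subsection{Charts and Partition of Unity}

Let $H_j$ minimize $\max\{\dist(u_l-u_j,H):\norm{u_l-u_j}\le a\}$ over $d$-dimensional subspaces $H\subset\R^k$. Let $V_j$ be a $d\times k$ matrix whose rows are an orthonormal basis of $H_j$. Fix a smooth $\vartheta:\R\to[0,1]$ that equals one on $(-\infty,1/16]$ and zero on $[1/4,\infty)$. Define
\[
O_j=\{x:\norm{Ax-u_j}<3\sqrt d\,a\},\qquad\pi_j(x)=V_j(Ax-u_j)/a,
\]
\[
\vartheta_j(x)=\vartheta\big(\norm{Ax-u_j}^2/a^2\big),\qquad\chi_j=\frac{\vartheta_j}{\max\{1,\sum_l\vartheta_l\}} .
\]
We check (i)--(iii) under Lemma~\ref{lem:JL} and~\eqref{eq:net}. In the next three paragraphs the implicit constants do not depend on $a$.

Choose $x_j\in M$ with $\norm{Ax_j-u_j}\le a^2$. Write $x_j=\Phi_y(t_j)$ with $y\in\cG$ and $\norm{t_j}\le r_0/4$, and put $\Gamma=A\Phi_y$. By Lemma~\ref{lem:JL}, $M\cap O_j\subset\Phi_y(B_j)$, where $B_j=B_d(t_j,7\sqrt d\,a)$. On $B_j$ we have $d\Gamma=d\Gamma(t_j)+O(a^{1/2})$, and the singular values of $d\Gamma(t_j)$ lie in $[1/2,C]$. Let $T_j$ be the image of $d\Gamma(t_j)$.

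Every difference $u_l-u_j$ of norm at most $a$ lies within $O(a^{3/2})$ of $T_j$. By minimality, it also lies within $O(a^{3/2})$ of $H_j$. On the other hand, for each unit vector $v\in T_j$, the second bound in~\eqref{eq:net} provides $l$ with $u_l-u_j=av/2+O(a^{3/2})$. Hence $\dist(v,H_j)=O(a^{1/2})$.

Consider the map $t\mapsto V_j(\Gamma(t)-u_j)$ on $B_j$. Its value at $t_j$ has norm at most $a^2$. Its differential is within $O(a^{1/2})$ of a fixed matrix with singular values in $[1/3,C]$. For small $a$, the map is therefore injective and its image contains $aI$. Its inverse is bounded in $C^{\beta-1,\gamma}$ by the inverse function theorem. Moreover, $\norm{\Gamma(t)-u_j}=\norm{V_j(\Gamma(t)-u_j)}+O(a^{3/2})$ on $B_j$.

Now fix $a$. The last identity gives $\norm{Ax-u_j}\le2\sqrt d\,a$ on $F_j(I)$. Together with Lemma~\ref{lem:JL}, this proves (i), and it shows that $AF_j$ is also bounded in $C^{\beta-1,\gamma}$.

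The density in (ii) is $(p\circ F_j)\det(dF_j^\top dF_j)^{1/2}$. It is bounded above and below, and it is bounded in $C^{\alpha-1,\gamma}$ because $\beta\ge\alpha+1$.

Finally, $\sum_l\vartheta_l\ge1$ on $M$ by~\eqref{eq:net}, so $\sum_j\chi_j=1$ there. If $\chi_j(x)>0$, then $\norm{Ax-u_j}\le a/2$, so $x\in O_j$ and $\pi_j(x)\in I/2$. The function $\chi_j\circ F_j$ is a smooth function of $AF_j$, with derivative bounds independent of $k$. The density $g_j$ is its product with the density in (ii). This proves (iii). \qed

\end{document}
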